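# On the Information Velocity over a Lattice of Noisy Channels in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information velocity (IV) measures how many hops per time slot a message can reliably travel through a large noisy network. When nodes have no side information, its optimal value has so far been characterized for a tandem of channels and for messages whose size $m$ is sublinear in the number of hops $k$. We characterize it for all message sizes on the lattice $\mathbb Z^d$, $d\ge2$, with an arbitrary discrete memoryless channel of positive capacity on the links. For error probabilities that vanish subexponentially, the minimum delay to a node $z$ is $\mu(z)+m/C+o(k+m)$, where the norm $\mu$ is the delay of a single bit and $C$ is the min-cut capacity. Thus the one-bit velocity and the capacity can be attained together, and one scheme attains them at all nodes at once. The same formula holds for every periodic network of binary erasure channels in dimension $d\ge2$. There $\mu$ is the time constant of first-passage percolation, and global state information does not improve the IV for any message size. For binary symmetric channels with small enough crossover probability and directions away from the axes, we obtain the IV in closed form. In dimension one the formula is false.

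## I. Introduction

The time needed to send a message across a large network depends on the size of the message and on the distance it travels. Network capacity accounts for the size. In a fixed network of independent noisy links, $m$ bits can be delivered in about $m/C$ slots, where $C$ is the min-cut capacity [1]. The codes that do so are decoded at every hop after a long block, so they cover distance slowly. *Information velocity* (IV) [2] accounts for the distance. It is the largest asymptotic ratio of the number of hops $k$ to the delay at which the error probability can vanish. The known schemes with the best velocity use the links at a very low rate. A basic question is what can be achieved when size and distance both matter, that is, when $m$ is proportional to $k$.

Most work on IV concerns a tandem of channels. Positive velocity over binary symmetric channels (BSCs) was established by Rajagopalan and Schulman [3] and, with a simple scheme, by Ling and Scarlett [4]. Erasure links were studied with acknowledgments in [5] and without them in [6]. Chen and Wang [7] found the optimal IV of a tandem of binary erasure channels (BECs) for $m=\Theta(k^\rho)$, $\rho<1/2$. Scarlett [8] then gave a multi-letter characterization for every discrete memoryless channel (DMC) and all $m=o(k)$. For $m=\alpha k$ the optimal IV without side information is unknown. When all nodes have *global state information* (GSI), Chen and Wang achieve the delay
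$$\frac{k}{1-\epsilon}+\frac{m}{1-\epsilon}+\frac{2\sqrt{\epsilon mk}}{1-\epsilon}+o(k)\tag{1}$$
over a tandem of BEC($\epsilon$) links. The first term is the delay of one bit, the second is $m/C$, and the third is the cost of asking for velocity and rate together.

Less is known about other topologies. On a lattice, the simulation theorem of [3] gives delay $O(k+m)$, which determines the IV up to a constant factor. The speed of a single packet in a random wireless network was studied in [9], and the broadcast time of a noiseless network was characterized in [10].

In this work we show that on lattices of dimension $d\ge2$ the third term of (1) disappears, for every DMC and without side information. The minimum delay to node $z$ is
$$\mu(z)+\frac mC+o(k+m),\tag{2}$$
where $\mu(z)$ is the delay of a single bit. A single scheme meets (2) at every node simultaneously, which is the "anywhere reliability" raised in [7]. To our knowledge, this is the first characterization of the optimal IV in the linear regime for a noisy network without side information.

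Splitting the message over many paths does not suffice for (2). It gives only the velocity of a tandem, which can be smaller than that of the lattice, and it serves only one destination. We therefore take an optimal one-bit code as a black box, although it may occupy every link in a large region. We run copies of it on sparse sublattices that move through the network without meeting one another. They emulate long *express links* of optimal speed while taking a vanishing fraction of the time of each physical link. The remaining time still supports the capacity of every link. In dimension at least two, there are enough express links in parallel to carry the min-cut rate.

We evaluate $\mu$ in two cases. For erasure links it is the time constant of first-passage percolation, and (2) is optimal even with GSI. So the question of [7], whether GSI improves the IV, has a negative answer in every regime once $d\ge2$. For BSCs with little noise, $\mu(z)$ is the number of hops to $z$ in directions away from the axes. This gives a closed-form IV, whereas none is known for even one bit on a tandem of BSCs.

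*Remark 1.1.* Several tools are borrowed. The recursion in Lemma 4.1 follows [3], [4], and [8] has a related characterization of the tandem's IV by finite codes. The last step of the scheme combines flows over time [11] with linear multicast codes [12], as in [10], and adds network error correction [13]. Appendix D uses concatenated fault-tolerant circuits in the manner of [14]–[16]. Its conclusion is an analogue of the flat edges of first-passage percolation [17]. It does not conflict with the impossibility results of [18], where all nodes use the same rule and send the same bit on both outgoing links.

## II. Problem Formulation and Preliminaries

Logarithms are to base 2, and $|x|$ denotes the maximum norm of $x\in\mathbb R^d$.

**Definition 2.1 (Periodic network).** A *periodic network of dimension $d$* has node set $\mathbb Z^d\times F$, where $F$ is finite. The *position* of a node $z=(x,f)$ is $\bar z=x$. A link $e$ is an ordered pair of distinct nodes whose positions are at distance at most 1. It carries a DMC $W_e$ with finite alphabets and capacity $C_e>0$. The links and their channels are invariant under translations by $\mathbb Z^d$, and every node can be reached from every other.

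Longer links can be accommodated by enlarging $F$. The main example is the *cubic lattice*, in which $|F|=1$ and nearest neighbors are joined in each direction by a copy of one channel $W$.

The source $o=(0,f_0)$ holds a uniform message $M\in\{0,1\}^m$, $m\ge1$. We identify $x\in\mathbb Z^d$ with the node $(x,f_0)$ and call these nodes *anchors*. In slot $n$, link $e$ has input $X_e[n]$ and output $Y_e[n]$. The noise is independent over links and slots. Following [7], we consider two setups.

1. *Local information.* $X_e[n]$ is a function of the symbols received by the tail of $e$ in slots $1,\dots,n-1$, and of $M$ if the tail is the source.
2. *Global state information.* Every link $e$ is a BEC($\epsilon_e$), and $S_e[n]$ indicates that its output in slot $n$ is not erased. After each slot, all nodes also learn the states of all links.

Local information is assumed unless GSI is mentioned. Let $t^*_{m,z}(\xi)$ be the least $t$ for which some scheme lets node $z\ne o$ decode $M$ after $t$ slots with error probability at most $\xi$.

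**Definition 2.2 (Information velocity).** Let $z_k$ be a node $k$ hops from the source, with $\bar z_k/k\to x$. Let $m=\alpha k+o(k)$ with $\alpha\ge0$. Let $\xi_k\to0$ with $\log(1/\xi_k)=o(k)$. The information velocity is
$$v_\alpha=\liminf_{k\to\infty}\frac{k}{t^*_{m,z_k}(\xi_k)}.$$
We write $v_\alpha^{\rm GSI}$ when GSI is available. The case $\alpha=0$ includes the constant and polynomial regimes of [7].

Our results involve two quantities. The first is the min-cut capacity
$$C(z)=\inf\Big\{\sum_{e\text{ leaves }A}C_e\ :\ o\in A,\ z\notin A\Big\}.$$
It lies between $\min_eC_e>0$ and the total capacity $C_{\max}$ of the links leaving $o$. We call $z$ *receiver-limited* if $C(z)$ equals the total capacity of the links entering $z$.

**Lemma 2.3.** *For a periodic network of dimension $d\ge2$, there is a constant $R$ with the following properties.*

*(i) Let $Q$ be the set of nodes with positions in a cube, and let $Q^+$ be the set of nodes within distance $R$ of that cube. If the links that leave a set $A$ and have both ends in $Q^+$ have total capacity at most $C_{\max}$, then $|Q\cap A|\le R$ or $|Q\setminus A|\le R$.*

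*(ii) $C(z)$ is attained by a set $A$ such that either $A$ consists of at most $R$ nodes within distance $R$ of $o$, or $A^c$ consists of at most $R$ nodes within distance $R$ of $z$.*

*(iii) If $|F|=1$, every node $z\neq o$ is receiver-limited. In particular, $C(z)=2d\,C(W)$ on the cubic lattice.*

See Appendix A for the proof.

The second quantity describes a single bit. A *$(y,t,\xi)$-code* sends one bit from $0$ to the anchor $y$ in $t$ slots, with error probability at most $\xi$ for each value of the bit.

**Definition 2.4.** A vector $u\in\mathbb R^d$ is *attainable* if there are $(y_i,t_i,\xi_i)$-codes with $t_i\to\infty$, $y_i/t_i\to u$ and $\xi_i\to0$. Let $\mathcal K$ be the closed convex hull of the attainable vectors, and let
$$\mu(x)=\inf\{s>0:\ x\in s\mathcal K\}.$$

A symbol moves a distance of at most 1 per slot, so $\mathcal K\subseteq[-1,1]^d$. Corollary 4.2 shows that $\mathcal K$ contains a neighborhood of the origin. Hence $\mu$ is a norm, possibly asymmetric, and $|x|\le\mu(x)=O(|x|)$.

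For the same reason, a code of duration $t$ needs in slot $n$ only the links whose heads are within distance $t-n$ of its destination. We always restrict codes to these channel uses. In particular, *codes of duration $t$ whose destinations are more than $2t$ apart use disjoint links and can run simultaneously*.

## III. Main Results

Our main result determines the minimum delay to first order for all message sizes.

**Theorem 3.1 (IV in dimension $d\ge2$).** *Consider a periodic network of dimension $d\ge2$. Let $m$, $z$ and $\xi$ vary so that $N=m+|\bar z|\to\infty$, $\xi\to0$ and $\log(1/\xi)=o(N)$. Suppose that*

*(a) $z$ is receiver-limited, or*

*(b) every link is a BEC.*

*Then*
$$t^*_{m,z}(\xi)=\mu(\bar z)+\frac{m}{C(z)}+o(N).\tag{3}$$
*In case (b), the same formula holds with GSI. On the cubic lattice with any DMC $W$ of positive capacity, for every $\alpha\ge0$,*
$$v_\alpha=\Big(\mu(x)+\frac{\alpha}{2d\,C(W)}\Big)^{-1}.\tag{4}$$

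*Proof.* Theorems 3.2 and 3.4 below give (3), and Lemma 2.3(iii) then gives (4). ∎

With $m=1$, the theorem says that the one-bit delay has a limit shape, described by $\mu$. In general it says that the remaining bits follow the first at the full min-cut rate.

The achievability part needs neither (a) nor (b), and the scheme does not depend on the destination.

**Theorem 3.2 (Anywhere reliability).** *Consider a periodic network of dimension $d\ge2$. For every $\delta>0$ there is $c>0$ such that the following holds for all large $N$ and all $m\le N$. There is a single scheme with local information under which, with probability at least $1-e^{-cN}$, every node $z\ne o$ with $|\bar z|\le N$ decodes $M$ correctly by time*
$$\mu(\bar z)+\frac m{C(z)}+\delta N .$$

The proof is in Section IV. The next result evaluates $\mu$. In an erasure network, give the links independent $\mathrm{Geom}(1-\epsilon_e)$ weights on $\{1,2,\dots\}$. The *first-passage time* $T(z,z')$ is the least weight of a directed path from $z$ to $z'$.

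**Theorem 3.3 (The one-bit delay).** *Let $d\ge2$.*

*(a) In a periodic network of BECs, $\mathsf E\,T(0,y)=\mu(y)+o(|y|)$ as $|y|\to\infty$.*

*(b) There is an absolute constant $p_*>0$ with the following property. Let $K\ge2$ be an integer, and suppose that one use of $W$ can convey a bit with maximal error probability $p\le p_*/K$. Then on the cubic lattice,*
$$\mu(x)=\|x\|_1\qquad\text{whenever}\qquad |x|\le(1-1/K)\,\|x\|_1 .$$

See Appendices C and D for the proofs. For a BSC($p$) with $p$ and the direction $x$ as in (b), formula (4) becomes
$$v_\alpha=\Big(1+\frac{\alpha}{2d\,(1-h_2(p))}\Big)^{-1},$$
where $h_2$ is the binary entropy function.

**Theorem 3.4 (Converse).** *Consider a periodic network of dimension $d\ge2$. For every $\delta>0$ there are $\xi,c>0$ such that the following holds for all large $N$. Let $m\le N$ and $|\bar z|\le N$, and suppose that $z\ne o$ decodes at a time*
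$$t\le\mu(\bar z)+\frac m{C(z)}-\delta N.\tag{5}$$

*(a) If $z$ is receiver-limited, the error probability exceeds $\xi$.*

*(b) If every link is a BEC, the probability of correct decoding is at most $2^{-m}+e^{-cN}$, even if all nodes know all states in advance.*

See Appendices B and C for the proofs. A standard cut-set argument, given in Appendix C, shows that (1) is tight. The restriction to $d\ge2$ is therefore necessary.

**Proposition 3.5 (Dimension one).** *For a tandem of BEC($\epsilon$) links, $0<\epsilon<1$, with or without BEC links in the reverse direction, and for every $\alpha>0$,*
$$v_\alpha\le v^{\rm GSI}_\alpha\le\frac{1-\epsilon}{1+2\sqrt{\alpha\epsilon}+\alpha}<\frac{1-\epsilon}{1+\alpha}.$$

The last expression is the value that (3) would give.

*Remark 3.6.* For general channels we have no closed form for $\mu$, and our converse is proved only for small error probability and receiver-limited nodes. The linear regime on the tandem itself, without GSI, is not settled here. We make no claim of computational efficiency.

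## IV. Achievability

The proof of Theorem 3.2 has four steps. We first turn one-bit codes into very reliable codes for short packets. We use these to emulate express links alongside the physical ones. We then construct a fast flow of almost min-cut value to each node. Finally, one network code serves all nodes together.

Fix $\eta\in(0,1/4)$. Implied constants may depend on the network and on $\eta$, but not on $m$ or $z$.

### A. From a bit to a packet

Let $b(w)=\lceil\log^3w\rceil$. A *packet code of duration $w$* sends $b(w)$ bits from $0$ to some anchor $y$ in $w$ slots, with maximal error probability at most $2^{-b(w)}$. A nonzero vector $u$ is a *packet velocity* if such codes exist for all large $w$ with $y=wu+o(w)$. Every packet velocity is attainable.

**Lemma 4.1.** *Suppose that there is a $(y,t,\xi)$-code with $y\ne0$. Let $s=\lfloor4t/|y|\rfloor+1$, and let $K\ge8s$ be an integer with $24K^2\xi\le1$. Then $\kappa y/t$ is a packet velocity for some $\kappa\in[e^{-4s/K},1]$.*

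*Proof.* We first describe how to pipeline any $(y',t',\xi')$-code with $s|y'|>2t'$. Divide time into rounds of $t'$ slots. For $1\le i\le K'$ and $0\le l<r$, move bit $l$ from $(i-1)y'$ to $iy'$ in round $i+sl$, using a translate of the code. The destinations in any one round are at least $s|y'|>2t'$ apart, so the translates do not conflict. Thus $r$ bits reach $K'y'$ in $(K'+s(r-1))t'$ slots. Each is wrong with probability at most $K'\xi'$. Given the bits, these errors are independent, since they depend on disjoint channel uses.

Start from $(y_0,t_0,\xi_0)=(y,t,\xi)$ and put $K_j=2^jK$. Pipeline three copies of one bit through $K_j$ stages and take the majority. This gives codes with
$$y_{j+1}=K_jy_j,\qquad t_{j+1}=(K_j+2s)t_j,\qquad \xi_{j+1}=3(K_j\xi_j)^2 .$$
We have $y_j/t_j=\kappa_j\,y/t$, where
$$\kappa_j=\prod_{i<j}(1+2s/K_i)^{-1}\ \downarrow\ \kappa\ge e^{-4s/K}>\tfrac12 .$$
Hence $s|y_j|>2t_j$ at every level, as pipelining requires. Also $12K_{j+1}^2\xi_{j+1}=(12K_j^2\xi_j)^2$, so $\xi_j\le2^{-2^j}$, while $t_j=2^{O(j^2)}$.

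For large $w$, take $j=\lceil4\log\log w\rceil$. Then $\xi_j\le2^{-\log^4w}$ and $t_j=w^{o(1)}$. Pipeline $b(w)$ bits through $\lfloor w/t_j\rfloor-s\,b(w)$ stages of the level-$j$ code. This takes at most $w$ slots and covers the displacement $\kappa wy/t+o(w)$. The error probability is at most $b(w)\,w\,2^{-\log^4w}\le2^{-b(w)}$. ∎

**Corollary 4.2.** *$\mathcal K$ contains a neighborhood of the origin and is the closed convex hull of the packet velocities.*

*Proof.* Let $y$ be a coordinate vector or its negative. Repetition along a fixed path gives $(y,t,e^{-\Omega(t)})$-codes. For large $t$, Lemma 4.1 applies with $K=8s=O(t)$. So a positive multiple of $y$ is a packet velocity, which proves the first claim.

Now let $u\ne0$ be attainable. Along a sequence of codes defining $u$, the number $s$ stays bounded while $\xi\to0$. We may therefore let $K\to\infty$ in Lemma 4.1, so $u$ is a limit of packet velocities. ∎

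By Corollary 4.2, we can fix packet velocities $u_1,\dots,u_J$ whose convex hull contains $(1-\eta)\mathcal K$ in its interior. Set
$$w=\lceil N^{1/(12d)}\rceil,\qquad b=b(w),\qquad L=w^3,\qquad B=Lw=w^4 .$$
From now on, $y_1,\dots,y_J$ denote the displacements of the corresponding packet codes of duration $w$. For large $N$ we have $1\le|y_j|\le w$ and
$$(1-\eta)\mathcal K\subseteq\operatorname{conv}\{y_1/w,\dots,y_J/w\}.\tag{6}$$

### B. Express links

Divide time into *frames* of $B$ slots. A *packet* consists of $b$ bits.

**Proposition 4.3.** *There is $\theta>0$ such that, for large $N$ and suitable offsets $x_1,\dots,x_J\in\mathbb Z^d$, the network can operate all of the following links simultaneously, each with a delay of one frame:*

- *for every physical link $e$, an* ordinary link *carrying $\lceil(1-\eta)C_eB/b\rceil$ packets per frame;*
- *for every $j$ and every $x\in x_j+L\mathbb Z^d$, an* express link *of family $j$ from $x$ to $x+Ly_j$, carrying one packet per frame.*

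*Given their inputs, the links err independently in each frame. A link that carries $\beta$ bits per frame errs with probability at most $2^{-2\theta\beta}$.*

*Proof.* Split a frame into $L$ rounds of $w$ slots. In round $i$, the express link starting at $x$ moves its packet from $x+(i-1)y_j$ to $x+iy_j$, using the $j$th packet code. It errs with probability at most $L2^{-b}\le2^{-b/2}$.

We need all destinations in a round to be more than $2w$ apart. Within one family this holds because $L>2w$. Two families $j\neq j'$ can conflict only if
$$x_j\in x_{j'}+i(y_{j'}-y_j)+[-2w,2w]^d\pmod L\qquad\text{for some }1\le i\le L .$$
Choose the offsets one at a time. At most $JL(4w+1)^d=O(w^{d+3})$ of the $w^{3d}$ residues are excluded. Since $d\ge2$, some residue remains.

Next we count the rounds in which family $j$ occupies a given physical link. If the head of the link has position $x'$, this requires
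$$x_j+iy_j-x'\in[-w,w]^d+L\mathbb Z^d .$$
Take a coordinate in which $y_j$ has absolute value $a\in[1,w]$. As $i$ runs from 1 to $L$, this coordinate of the left side stays in an interval of length less than $aL$. That interval meets at most $a+1$ of the intervals $[-w,w]+L\mathbb Z$. Each of them contains at most $2w/a+1$ terms. So the link is occupied in at most $6w$ rounds per family.

Every physical link therefore has at least $B-6Jw^2=(1-o(1))B$ free slots in each frame, at known times. In those slots we use a block code for the ordinary link. Its rate is at most $(1-\eta/2)C_e$ for large $N$, so its maximal error probability can be made $2^{-\Omega(B)}$ [19, Ch. 5]. Different emulated links use disjoint channel uses, which gives independence. ∎

### C. A fast flow to each node

We measure flows in bits per slot. An ordinary link then has capacity at least $(1-\eta)C_e$, and an express link has capacity $b/B$.

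**Proposition 4.4.** *For large $N$ and every $z\ne o$ with $|\bar z|\le N$, the emulated network has a flow of value $(1-2\eta)C(z)$ from $o$ to $z$, carried by walks of at most $\ell_z$ links, where*
$$B\ell_z\le\frac{\mu(\bar z)}{1-\eta}+O(N^{11/12}).$$

*Proof.* *Step 1: one fast walk.* By (6), we can write
$$\bar z=\sum_ja_jLy_j,\qquad a_j\ge0,\qquad \sum_ja_j=\frac{\mu(\bar z)}{(1-\eta)B}.$$
Start at $o$. For $j=1,\dots,J$, follow ordinary links to an anchor of $x_j+L\mathbb Z^d$ within distance $L$, and then take $\lfloor a_j\rfloor$ consecutive express links of family $j$. This ends within distance $J(L+B)$ of $z$. Finish along ordinary links. The resulting walk $P$ has at most $\sum_ja_j$ express links and $O(B)$ ordinary links.

*Step 2: its translates.* For $\lambda\in\{0,\dots,B-1\}^d$, the walk $P+L\lambda$ leads from $o+L\lambda$ to $z+L\lambda$. Suppose that each of these $B^d$ walks carries a flow of at most $2C_{\max}/B^d$.

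An express link occurs at most once in each translate. The values of $\lambda$ for which it occurs lie on a line, so there are at most $B$ of them. Its load is at most
$$2C_{\max}B^{1-d}\le2C_{\max}/B\le b/B .$$
An ordinary link occurs $O(B)$ times in all translates together. Its load is $O(B^{1-d})$, which is at most $\eta C_e$ for large $N$. Both bounds use $d\ge2$.

*Step 3: spreading and collecting the flow.* Let $Q_o$ and $Q_z$ be the sets of nodes within distance $LB=w^7$ of $o$ and of $z$, respectively. Form a finite network $H$ on $Q_o^+\cup Q_z^+$. It contains every physical link with both ends in $Q_o^+$ or both ends in $Q_z^+$, with capacity $C_e$. For each $\lambda$ it also has an arc from $o+L\lambda$ to $z+L\lambda$ of capacity $2C_{\max}/B^d$, which we call a *trunk*.

We claim that every cut of $H$ between $o$ and $z$ has capacity at least $C(z)$. Suppose that a set $A$, with $o\in A$ and $z\notin A$, has smaller cut capacity.

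Assume first that $|Q_o\cap A|\le R$. Let $A'$ be the set of nodes reachable from $o$ along physical links inside $Q_o\cap A$. These nodes are within distance $R$ of $o$. So every physical link leaving $A'$ ends in $Q_o$, and hence outside $A$. These links have total capacity at least $C(z)$, a contradiction.

Lemma 2.3(i) now gives $|Q_o\setminus A|\le R$. The same argument, applied to the nodes that can reach $z$ inside $Q_z\setminus A$, gives $|Q_z\cap A|\le R$. Thus all but $2R$ trunks leave $A$. Their capacity is at least $2C_{\max}(1-2R/B^d)\ge C(z)$, again a contradiction. This proves the claim.

*Step 4: conclusion.* Take a flow of value $C(z)$ in $H$, decompose it into simple paths, and multiply it by $1-2\eta$. Replace each trunk by the corresponding translate of $P$. By Step 2, the result respects the capacities of the emulated network.

A simple path in $H$ has $O(w^{7d})$ arcs. If $Q_o^+$ and $Q_z^+$ are disjoint, it uses exactly one trunk. Otherwise $|\bar z|=O(w^7)$, and each trunk becomes a walk of $O(w^4)$ links. In both cases we may take
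$$\ell_z\le\frac{\mu(\bar z)}{(1-\eta)B}+O(w^{7d+4}).$$
Finally, $Bw^{7d+4}\le w^{11d}=O(N^{11/12})$. ∎

### D. One code for all nodes

The flows for different nodes compete for the same links. We resolve this with the linear multicast theorem [12]. Consider a finite acyclic multigraph in which each arc carries one field symbol. If every receiver has min-cut at least $h$ from the source, and the field has more elements than there are receivers, then a linear code delivers the same $h$ symbols to all receivers.

Regard packets as elements of $\mathbb F_q$ with $q=2^b$, and put
$$r=\lfloor\eta N/b\rfloor,\qquad h=\lceil m/b\rceil+4r+1,\qquad g_z=\Big\lceil\frac{hb}{(1-2\eta)C(z)B}\Big\rceil .$$
Expand the emulated network in time. There is a vertex for each node and frame, an arc for each packet transmission, and $h$ parallel storage arcs between consecutive copies of a node.

Launch the flow of Proposition 4.4 in each of the first $g_z$ frames. The load on a link in any frame is at most its load in the static flow. At least $h$ packets of flow therefore reach $z$ by frame $g_z+\ell_z$. We take this copy of $z$ as a receiver. Its decoding time is
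$$B(g_z+\ell_z)\le\frac{\mu(\bar z)}{1-\eta}+\frac{m+4\eta N}{(1-2\eta)C(z)}+o(N).\tag{7}$$
For $\eta$ small enough, (7) is at most $\mu(\bar z)+m/C(z)+\delta N$.

Only nodes within distance $O(N)$ of the source are involved. So the numbers of receivers and of packet transmissions are $N^{O(1)}$, which is less than $q=2^{\Theta(\log^3N)}$. The multicast theorem gives one linear code that delivers any $U\in\mathbb F_q^h$ to all receivers when no packet is corrupted.

It remains to correct errors. Suppose that transmission $i$ adds an error $E_i\in\mathbb F_q$ to the packet sent. By linearity, receiver $z$ obtains $U+\sum_iE_ia_{z,i}$ for fixed vectors $a_{z,i}\in\mathbb F_q^h$. Let $\mathcal D$ be the set of all sums $\sum_iE_ia_{z,i}$ with at most $2r$ nonzero terms, over all $z$. Then
$$|\mathcal D|\le q\,(q^2)^{2r}=q^{4r+1}.$$
Greedy selection gives $q^{h-4r-1}\ge2^m$ vectors, no two of which differ by an element of $\mathcal D$. The source encodes $M$ as one of these vectors. All receivers then decode correctly whenever at most $r$ packets are corrupted in the whole network.

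Let $Z$ be the total number of bits carried by emulated links in frames in which they err. Each such link carries $\beta\ge b$ bits per frame. Conditioning frame by frame and using Proposition 4.3,
$$\mathsf E\,2^{\theta Z}\le(1+2^{-\theta b})^{N^{O(1)}}\le2 .$$
If more than $r$ packets are corrupted, then $Z>\eta N$. This has probability at most $2^{1-\theta\eta N}$, which completes the proof of Theorem 3.2. ∎

## V. Numerical Comparison

We close with an example in which everything is explicit. Take the square lattice of BEC($\epsilon$) links with $\epsilon<1/3$, and the destination $(j,j)$, so that $k=2j$.

Here $\mu(j,j)=2j$, as in [17]. To see this, consider the northward and eastward links of weight 1. They percolate with some probability $\vartheta>0$, because the critical value of oriented bond percolation is at most $2/3$ [20]. So some point $(i,j-i)$ is reached through such links with probability at least $\vartheta/(j+1)$. Appending a path with the mirror-image displacement gives
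$$\mathsf P\{T(0,(j,j))=2j\}\ge\vartheta^2/(j+1)^2 .$$
Lemma C.1 below then forces $\mathsf E\,T(0,(j,j))=2j+o(j)$, and Theorem 3.3(a) applies.

The table compares the optimal IV at $\epsilon=1/4$ with the GSI scheme of [7]. That scheme is run either on one shortest path, or on four link-disjoint paths of length $k+O(1)$ that carry $m/4$ bits each.

| $\alpha$ | 0 | 1/4 | 1 | 4 | 16 |
|---|---|---|---|---|---|
| One path, with GSI [7] | 0.750 | 0.429 | 0.250 | 0.107 | 0.036 |
| Four paths, with GSI [7] | 0.750 | 0.571 | 0.429 | 0.250 | 0.107 |
| Optimal IV (4), with or without GSI | 1.000 | 0.923 | 0.750 | 0.429 | 0.158 |

The gap at $\alpha=0$ comes from the higher one-bit velocity of the lattice. For $\alpha>0$, the path schemes also pay the third term of (1).

## Appendix A: Proof of Lemma 2.3

(i) By periodicity and connectivity, there is a constant $c_0$ such that any two nodes at distance at most 1 are joined, in each direction, by a path of at most $c_0$ links. We take $R\ge c_0$.

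Call such a pair of nodes in $Q$ *split* if exactly one of them lies in $A$. The path from that node to the other stays in $Q^+$ and contains a link leaving $A$. There are at most $C_{\max}/\min_eC_e$ such links, and each lies within distance $c_0$ of only $O(1)$ pairs. So there are $O(1)$ split pairs.

The isoperimetric inequality of [21] implies that a set $S$ containing at most half of the points of a $d$-dimensional cube is joined to the rest of the cube by at least $|S|^{(d-1)/d}$ grid edges. Since $d\ge2$, all but $O(1)$ anchors of $Q$ lie on the same side of the cut. All but $O(1)$ nodes of $Q$ lie on the same side as the anchor at their position. This proves (i) for $R$ large enough.

(ii) Cut capacities up to $C_{\max}$ take finitely many values, so a minimizing set $A$ exists. Applying (i) to growing cubes gives $|A|\le R$ or $|A^c|\le R$. In the first case, replace $A$ by the set of nodes reachable from $o$ inside $A$. In the second, replace $A^c$ by the set of nodes that can reach $z$ inside $A^c$. Neither change adds a link to the cut.

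(iii) Suppose that $|F|=1$. A finite nonempty set of nodes is entered by a link of every translation class, and is left by one. By (ii), $C(z)$ is at least the sum of the capacities of the classes. That sum is the total capacity entering $z$. ∎

## Appendix B: Converse: Proof of Theorem 3.4(a)

The destination cannot receive the whole message during the last $m/C(z)-\delta N/4$ slots. We show that what it knew before those slots yields a one-bit code that is faster than $\mu$ allows.

Suppose that the claim fails for some $\delta$. Then there is a sequence of schemes satisfying (5), with $N\to\infty$ and error probability $\xi\to0$. Write $C=C(z)$. We claim that one bit can be sent to $z$ with maximal error probability $o(1)$ in
$$t_0\le\mu(\bar z)-\delta N/2\tag{8}$$
slots. If $m/C\le\delta N/2$, take $t_0=t$ and use the two messages with the smallest error probabilities. Otherwise, put
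$$\Delta=\min\{t,\lfloor m/C-\delta N/4\rfloor\},\qquad t_0=t-\Delta,$$
and let $H$ denote everything that $z$ receives in the first $t_0$ slots.

Let $\mathsf P$ be the law of the message and the transcript. Define $\mathsf Q$ in the same way, except that after slot $t_0$ each link $e$ entering $z$ outputs independent samples of its capacity-achieving output distribution $Q_e^*$. Then
$$\log\frac{d\mathsf P}{d\mathsf Q}=\sum_{t_0<n\le t}\ \sum_{e\text{ enters }z}\log\frac{W_e(Y_e[n]\mid X_e[n])}{Q^*_e(Y_e[n])}.$$
Under $\mathsf P$ the terms are bounded. Given the past, each has mean at most $C_e$, because $D(W_e(\cdot|x)\|Q_e^*)\le C_e$ for every input $x$ [19, Thm. 4.5.1]. Since $z$ is receiver-limited, these capacities sum to $C$. We have $C\Delta\le m-C\delta N/4$ and $\Delta=O(N)$. The Azuma–Hoeffding inequality therefore gives
$$\mathsf P\Big\{\log\frac{d\mathsf P}{d\mathsf Q}>m-\frac{C\delta N}8\Big\}=o(1).$$

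Under $\mathsf Q$, the decision $\hat M$ is independent of $M$ given $H$. Define the list
$$\mathcal L(H)=\{a:\ \mathsf Q(\hat M=a\mid H)\ge N2^{-m}\},$$
which has at most $2^m/N$ elements. By a change of measure,
$$\mathsf P\{M\notin\mathcal L(H)\}\le\xi+o(1)+2^{m-C\delta N/8}\,\mathsf Q\{\hat M=M\notin\mathcal L(H)\}\le\xi+o(1)+N2^{-C\delta N/8}=o(1).$$
For independent uniform messages $a$ and $a'$, the quantity
$$\mathsf P\{a\notin\mathcal L(H)\mid M=a\}+\mathsf P\{a\in\mathcal L(H)\mid M=a'\}$$
thus has mean at most $o(1)+1/N$. Fix a pair for which it is $o(1)$. The source sends $a$ or $a'$, and $z$ tests whether $a\in\mathcal L(H)$. This is a one-bit code of duration $t_0$ with vanishing error probability. In particular $t_0>0$, so $\Delta=\lfloor m/C-\delta N/4\rfloor$, and (8) follows from (5).

Node $z$ can pass the bit to the anchor $\bar z$ by repetition in $o(N)$ further slots. We obtain $(\bar z,t',o(1))$-codes with $t'\le\mu(\bar z)-\delta N/3$. Then $|\bar z|=\Omega(N)$, so $t'\ge|\bar z|\to\infty$. Also $t'=O(N)$, so
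$$\mu(\bar z/t')\ge1+\frac{\delta N}{3t'}$$
stays bounded away from 1. Any limit point of $\bar z/t'$ is attainable and lies outside $\mathcal K$, a contradiction. ∎

## Appendix C: Erasure Networks

A *journey* is a directed path together with strictly increasing slots in which its links are not erased. Once a node is first reached, the waiting times of its outgoing links are independent geometric variables. So the earliest arrival time of a journey from $z$ to $z'$ has the law of $T(z,z')$. Given all states, the network is deterministic, and one node can influence another only along a journey.

We need a standard type of concentration bound (cf. [22]). We include a proof because our graphs are directed and their links are not identical.

**Lemma C.1.** *For every $\delta>0$ there is $c>0$ such that, for $N\ge1$ and $|\bar z-\bar z'|\le2N$,*
$$\mathsf P\{|T(z,z')-\mathsf E\,T(z,z')|>\delta N\}\le2e^{-cN}.$$

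*Proof.* Write $T=T(z,z')$, and first restrict to a finite subnetwork containing a path from $z$ to $z'$. Let $T_e$ be the passage time after the weight of $e$ is replaced by an independent copy $G_e$. Put $\psi(x)=x(e^x-1)$. The symmetrized modified log-Sobolev inequality [23, Thm. 6.15] states that
$$\lambda\,\mathsf E[Te^{\lambda T}]-\mathsf E[e^{\lambda T}]\ln\mathsf E[e^{\lambda T}]\le\sum_e\mathsf E\big[e^{\lambda T}\psi(\lambda(T_e-T)_+)\big].$$

Choose a least-weight path for the original weights. It has at most $T$ links. We have $(T_e-T)_+\le G_e$ on this path and $(T_e-T)_+=0$ off it. The function $x\mapsto\psi(\lambda x)$ is nondecreasing on $x\ge0$. For a large enough constant $a$, we have $\mathsf E\,\psi(\lambda G_e)\le a\lambda^2$ whenever $|\lambda|\le1/(2a)$.

Hence $\Psi(\lambda)=\ln\mathsf E\,e^{\lambda T}$ satisfies $\lambda\Psi'-\Psi\le a\lambda^2\Psi'$, that is, $(\Psi/\lambda)'\le a\Psi'$. Integrating from 0 in either direction gives $(1-a\lambda)\Psi(\lambda)\le\lambda\,\mathsf ET$. Therefore
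$$\ln\mathsf E\,e^{\lambda(T-\mathsf ET)}\le2a\lambda^2\,\mathsf ET,\qquad|\lambda|\le1/(2a).$$
Dominated convergence extends this to the whole network. Since $\mathsf ET=O(N)$ there, a Chernoff bound with small $|\lambda|$ completes the proof. ∎

**Proof of Theorem 3.3(a).** Write $T=T(0,y)$, and note that $|y|\le\mathsf ET=O(|y|)$. Fix $\eta>0$.

Let the source repeat its bit on all outgoing links. Let every other node send 0 until it has received a 1, and 1 afterwards. This is a $(y,t,\mathsf P\{T>t\})$-code. For $t=\lceil(1+\eta)\mathsf ET\rceil$, its error probability vanishes by Lemma C.1. Every limit point of $y/t$ is thus attainable, so $\mu(y)\le(1+\eta)\mathsf ET+o(|y|)$.

Conversely, every one-bit code of duration $t$ has error probability at least $\frac12\mathsf P\{T>t\}$. Theorem 3.2 with $m=1$ therefore gives $\mathsf P\{T>\mu(y)+\eta|y|\}\to0$. By Lemma C.1, $\mathsf ET\le\mu(y)+2\eta|y|$ for large $|y|$. Let $\eta\to0$. ∎

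**Proof of Theorem 3.4(b).** Write $C=C(z)$ and $t_0=\max\{0,\lfloor\mu(\bar z)-\delta N/4\rfloor\}$. Take a minimum cut $A$ as in Lemma 2.3(ii).

Moving an endpoint a bounded distance changes an expected passage time by $O(1)$. By Theorem 3.3(a), Lemma C.1 and a union bound over at most $R$ nodes, the following holds except with probability $e^{-\Omega(N)}$ for any given interval of at most $t_0$ slots:

- if $A^c$ is finite, no journey within the interval leads from $o$ to $A^c$;
- if $A$ is finite, no journey within the interval leads from $A$ to $z$.

Condition on all the states. If $t\le t_0$, use the interval $(0,t]$. Then the decision does not depend on $M$, and it is correct with probability $2^{-m}$.

Now let $t>t_0$. If $A^c$ is finite, use the interval $(0,t_0]$. The symbols entering $A^c$ in this interval do not depend on $M$. So the decision is determined by the unerased bits that cross the cut in the last $t-t_0$ slots.

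If $A$ is finite, use the interval $(t-t_0,t]$. The decision is determined by the histories of the nodes outside $A$ at time $t-t_0$. These are determined by the unerased bits that cross the cut in the first $t-t_0$ slots.

In both cases the number of these bits is a sum of $O(N)$ independent indicators. By (5), its mean is
$$C(t-t_0)\le m-\tfrac34C\delta N+C .$$
By Hoeffding's inequality, it is at most $m-C\delta N/2$ except with probability $e^{-\Omega(N)}$. The decision then takes at most $2^{m-C\delta N/2}$ values as $M$ varies, so it is correct with probability at most $2^{-C\delta N/2}$. ∎

**Proof of Proposition 3.5.** Let $S_i[n]$ be the state of the link from node $i-1$ to node $i$. Put $D_0[n]=\infty$, and for $i\ge1$ put $D_i[0]=0$ and
$$D_i[n]=\min\{D_i[n-1]+S_i[n],\ D_{i-1}[n-1]\}.$$
Fix all states. The joint history of the nodes $i,i+1,\dots$ at time $n$ is determined by their history at time $n-1$ and the output of that link. For $i\ge2$, it is also determined by the history of the nodes $i-1,i,\dots$ at time $n-1$. By induction, it takes at most $2^{D_i[n]}$ values as $M$ varies. So node $k$ decodes correctly at time $t$ with probability at most $\mathsf E\min\{1,2^{D_k[t]-m}\}$.

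The numbers $D_i[n]$ count departures in a tandem of queues with $\mathrm{Geom}(1-\epsilon)$ service times and an unlimited supply of customers. As in [7], the time at which $D_k$ reaches $\lfloor\alpha'k\rfloor$ is a last-passage time. By [24, Thm. 1.1], it equals $k\,\omega(\alpha')+o(k)$ in probability, where
$$\omega(\alpha')=\frac{1+2\sqrt{\alpha'\epsilon}+\alpha'}{1-\epsilon}.$$
Suppose that $t\le k(\omega(\alpha)-\delta)$. Choose $\alpha'\in(0,\alpha)$ with $\omega(\alpha')>\omega(\alpha)-\delta$. Then $D_k[t]<\alpha'k$ with probability tending to one, so the probability of correct decoding vanishes. ∎

## Appendix D: Proof of Theorem 3.3(b)

Clearly $\mu(x)\ge\|x\|_1$. The vertices of the polytope
$$\{x\ge0:\ \|x\|_1=1,\ |x|\le1-1/K\}$$
have one coordinate equal to $1-1/K$, another equal to $1/K$, and the rest zero. By convexity and the symmetries of the lattice, it suffices to show that $(1-1/K,1/K)$ is attainable in $\mathbb Z^2$. We do so by correcting errors while every symbol keeps moving north or east.

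*Step 1: circuits that move at full speed.* A *row circuit* acts on a row of binary wires. Each layer partitions the wires into singletons and adjacent pairs. It applies an identity gate to each singleton and a monotone gate $\{0,1\}^2\to\{0,1\}^2$ to each pair. Swaps, copying, AND and OR are all available.

The lattice executes one layer in $K$ slots. After $l$ layers, wire $i$ is held by node $i(1,-1)+l(K-1,1)$. In the next two slots, each bit moves along two sides of the unit square to its northeast. The two bits of a pair pass through the corner shared by their squares, where the gate is evaluated. All bits then move east for $K-2$ slots. Different wires use different links.

We may couple the noise so that channel uses are *faulty* independently with probability $p$, and only faulty uses deliver a wrong bit. A gate *fails* if one of its at most $2K$ channel uses is faulty. Gates then fail independently, each with probability at most $2Kp$.

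*Step 2: protecting a gate.* A *block* consists of $\sigma$ adjacent wires, the first nine of which are *data wires*. For each gate $g$, fix a row circuit $\Gamma_g$ with one block for each wire of $g$.

The circuit $\Gamma_g$ first makes copies of the input data bits. It then evaluates a separate monotone formula for each output data wire. This formula takes the majority of the nine data bits of each input block and computes the corresponding output of $g$. Swaps bring operands together, and the initial contents of the other wires are ignored. Thus every gate output in $\Gamma_g$ is a copy of one input data bit, or belongs to exactly one formula, or is unused.

There are finitely many gates $g$. By padding, all $\Gamma_g$ can have the same $\sigma$ and the same depth $\Delta\ge\sigma^3$. Both are absolute constants.

*Step 3: concatenation.* The level-0 implementation of $g$ is $g$ itself. The level-$j$ implementation is $\Gamma_g$ with each wire replaced by a bundle of $\sigma^{j-1}$ wires and each gate replaced by its level-$(j-1)$ implementation. It is a row circuit of depth $\Delta^j$ that acts on bundles of $\sigma^j$ wires.

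A single wire *holds* $a\in\{0,1\}$ if its value is $a$. A larger bundle holds $a$ if at least seven of its nine data sub-bundles do. No bundle holds both values.

A level-0 implementation is *sound* if it does not fail. A level-$j$ implementation is sound if at most one of its level-$(j-1)$ implementations is unsound. There are at most $2\sigma\Delta$ of these. Put $G=(2\sigma\Delta)^2$. The largest probability $\pi_j$ of being unsound satisfies $G\pi_j\le(G\pi_{j-1})^2$. With $p_*=1/(4G)$ we have $G\pi_0\le1/2$, so $\pi_j\to0$.

**Claim.** Fix $a\in\{0,1\}$. Read a bundle as $a$ if it holds $a$, and as $1-a$ otherwise. In a sound implementation of $g$, an output bundle holds $a$ whenever the corresponding output of $g$, applied to the input readings, equals $a$.

We prove the claim for $a=1$ by induction on $j$. The case $a=0$ is the same with the order reversed, and the case $j=0$ is immediate.

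Run $\Gamma_g$ on the readings of the input sub-bundles, with the outputs of the unsound gate, if there is one, forced to 0. By induction and monotonicity, the actual readings are everywhere at least the values in this run. At most two values are forced. They affect copies of at most two input data bits, and they lie in at most two formulas.

So in each output bundle at least seven formulas contain no forced value. In every input bundle that holds 1, at least $7-2=5$ data bits have all their copies equal to 1. Each of those seven formulas therefore computes the majority of that bundle as 1. By monotonicity, its output is at least that of $g$ on the input readings. This proves the claim.

*Step 4: the code.* The source sends its bit to the $\sigma^j$ starting nodes of one bundle, one after another, with $O(j)$ repetitions per hop. This takes $O(j\sigma^{2j})$ slots and errs with probability $o(1)$. The lattice then runs the level-$j$ implementation of the identity gate. Finally, the $\sigma^j$ output bits are collected in the same way at the node $\Delta^j(K-1,1)$, which declares the value held by the bundle.

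The error probability is at most $\pi_j+o(1)$. The duration is
$$K\Delta^j+O(j\sigma^{2j})=(1+o(1))K\Delta^j ,$$
since $\Delta\ge\sigma^3$. Hence $(1-1/K,1/K)$ is attainable. ∎
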